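\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\newcommand{\bbox}{\rule{2mm}{2mm}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dia}{\Diamond}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Skip}{\mathsf{Skip}}
\newcommand{\Send}{\mathsf{Send}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\lt}[1]{\langle #1\rangle}
\newenvironment{pf}{\par\noindent{\bf Proof.}\ }{\hfill\bbox\par\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}{Fact}

\title{How Correctness Depends on the Number of Timeouts\\
in Synchronously Started Timeout Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

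\begin{document}
\maketitle

\begin{abstract}
In the timeout Kripke structures of Misra and Roy, a transition does not name
the timeout that it updates, so one program can be run with any number $n$ of
timeouts. We ask for which $n$ the program violates a given formula of the
logic TLTL, and call this set the spectrum. We work in discrete time, with
bounded increments, one timeout updated per step, and all timeouts initially
zero. We prove that the spectra are exactly the sets that are context-sensitive
in binary notation. Every such set is already the spectrum of a \emph{blind}
program, which observes neither the clock nor the timeouts, and two distinct
increments suffice. Correctness for all $n$ is undecidable for a fixed formula
and blind programs with the increments $1$ and $12$, whereas it is decidable
for programs with a single increment. The construction also shows that it is
undecidable whether a regular language of job sequences, with lengths at most
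$24$, contains a sequence that greedy list scheduling balances perfectly on
some number $n\geq 2$ of machines. With two timeouts and increments written in
binary, model checking blind programs against a fixed formula is
PSPACE-complete. Our undecidable model checking problems become decidable if
the initial timeouts are left unconstrained.
\end{abstract}

{\sf Keywords:} Timeout systems, Parameterized model checking, Spectra,
List scheduling, Counter machines, Undecidability

\section{Introduction}\label{intro}

Many real-time protocols are driven by a collection of pending deadlines. In
the timeout based style of modeling of Dutertre and Sorea~\cite{DS04}, a global
clock $x$ jumps to the earliest deadline $y$, a discrete transition is taken,
and the expired timeout is set again for a later time. Misra and
Roy~\cite{MR10} introduced the temporal logic TLTL for such systems, together
with a program model called the timeout Kripke structure (TKS).

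An edge of a TKS says how far an expired timeout is to be advanced. It does not
say which timeout this is. The same finite program therefore makes sense for
every number $n$ of timeouts, and indeed $n$ does not occur in the model
checking procedure of~\cite{MR10}. Correctness can nevertheless depend on $n$.
Suppose that all timeouts start at $0$, and that the program advances each
expired timeout by $12$, raises $p$ after the fifth expiry, and raises $q$
after the sixth. Then the bounded response property
\[ \forall t.\,\Box\bigl(p\wedge x=t\Rightarrow\dia(q\wedge x\leq t+11)\bigr) \]
fails exactly when $n$ divides $5$.

The purpose of this work is to determine how complicated this dependence can
be. We call the set of those $n$ for which a program violates a formula its
\emph{spectrum}. Throughout, time is discrete, increments are bounded, and each
discrete transition updates one timeout. All timeouts start at $0$, except in
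Section~\ref{skew}. We pay particular attention to programs which, like the one
above, are \emph{blind}: they issue increments along the paths of a finite
automaton and receive no information in return. A blind program has no test,
and its sequences of discrete transitions are the same for every $n$. We prove
the following.
\begin{itemize}
\item The spectra are exactly the sets of positive integers that are
context-sensitive in binary. Blind programs with two distinct increments
realize all of them, with formulas that have one static variable and do not
mention $y$ (Theorem~\ref{spectra}). For instance, some blind program is
correct precisely when the number of its timeouts is prime.
\item For a fixed formula, correctness for all $n$ is undecidable for blind
programs with the increments $1$ and $12$ (Theorem~\ref{undec}). With a single
increment it is decidable for all programs and formulas (Theorem~\ref{upper}).
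\item Given a regular language of job sequences with lengths at most $24$, it
is undecidable whether greedy list scheduling balances one of them perfectly on
some number $n\geq2$ of machines. Consequently it is undecidable whether a
blind program has a fixed bounded response property for all $n\geq 2$
(Theorem~\ref{balance}).
\item For a fixed formula and increments written in binary, model checking is
polynomial with one timeout. With two timeouts it can be PSPACE-complete, even
for blind programs (Theorems~\ref{upper} and~\ref{two}).
\end{itemize}

The main idea is to read a run from its end. Going forward, every increment can
be executed. Going backward from known values of the timeouts, some increments
cannot be undone, and these failures can serve as tests. We find a word over
two increments that can be undone only at the boundary between two groups of
simultaneous timeouts, and then in only one way. This word is enough to operate
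a counter machine.

The paper proceeds as follows. Section~\ref{model} defines programs and
spectra, and Section~\ref{embed} gives the upper bounds. Section~\ref{compare}
compares blind programs with related models. In Section~\ref{sim} we simulate
counter machines and characterize the spectra. Section~\ref{mc} treats two
timeouts, and Section~\ref{undecide} contains the undecidability results.
Section~\ref{discussion} lists open questions.

\section{Timeout Programs and their Spectra}\label{model}

\subsection{Syntax}

We recall the definitions of~\cite{MR10}. The atomic formulas of TLTL are the
propositions, the constraints $x<y$ and $x=y$, and the constraints $x\sim t+c$
and $x\sim c$. Here ${\sim}\in\{<,=,>\}$, $t$ is a static variable and
$c\in\N$. A formula has the form $\psi=\forall t_1\ldots t_r.\,\phi$, where
$\phi$ is built from atomic formulas with the operators of LTL. The static
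variables range over $\N$.

A \emph{program} (TKS) $K$ has a finite set of locations labeled with sets of
propositions, a set of initial locations, \emph{delay edges} $(s,s')$, and
\emph{discrete edges} $(s,l,m,s')$ with integers $1\leq l\leq m$. The integers
in the intervals $[l,m]$ are the \emph{increments} of $K$. All constants are
written in binary.

\subsection{Semantics}

A \emph{calendar} is a finite nonempty multiset $C$ of integers, which we call
\emph{tokens}. We put $\spn(C)=\max C-\min C$, and call $C$ \emph{balanced} if
its span is $0$. The calendar of $n$ zeros is $\zero_n$. When an increment
$\delta$ is used as a letter we write it as $\lt\delta$, so that
$\lt\delta^j$ is a word of $j$ equal letters. The calendar $C\cdot\lt\delta$ is
obtained by adding $\delta$ to one least token of $C$. For a word $w$, the
calendar $C\cdot w$ is defined letter by letter.

A state is a triple $(s,x,C)$, in which $y$ has the value $\min C$. An
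\emph{$n$-run} is an infinite sequence of states that starts with
$(s,0,\zero_n)$ for an initial location $s$ and obeys two rules.
\begin{description}
\item[$(r_1)$] If $x<y$, the next state is $(s',y,C)$ for a delay edge $(s,s')$.
\item[$(r_2)$] If $x=y$, the next state is $(s',x,C\cdot\lt\delta)$ for a
discrete edge $(s,l,m,s')$ and an integer $\delta\in[l,m]$.
\end{description}
These are the computations of~\cite[Section 6.1]{MR10} with bounded increments.
As in that definition, simultaneous timeouts are served one at a time. The
initial calendar is left open there, and we have fixed it; Section~\ref{skew}
examines this choice.

Time diverges on every run, since at most $n$ discrete transitions occur at one
clock value. If all increments used so far are at most $M$, then by induction
\begin{equation}\label{window} C\subseteq[x,x+M]. \end{equation}

The \emph{spectrum} of $K$ and $\psi$ is
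\[ \Sp(K,\psi)=\{n\geq1 : \mbox{some $n$-run of $K$ violates $\psi$}\}. \]
A set of positive integers is \emph{context-sensitive} if its binary notations
form a context-sensitive language. Equivalently, membership of $n$ is
recognized in nondeterministic space $O(\log n)$~\cite{Kur64}. These sets are
closed under complement~\cite{Imm88,Sze88}, so our characterization applies
equally to the sets of $n$ for which a program is correct.

\subsection{Blind Programs}

A program is \emph{blind} if its delay edges are exactly the loops $(s,s)$ at
all locations, and $l=m$ on every discrete edge. A blind program is thus a
finite automaton whose letters are increments. Every infinite path from an
initial location determines exactly one $n$-run for each $n$.

During one stay in a location the clock takes at most two values, the time at
which the location is entered and the time at which it is left. If the word $w$
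has been read so far, the latter is $\min(\zero_n\cdot w)$. We abbreviate
\[ \jump(p,u,u')\;=\;\dia(p\wedge x=u)\wedge\dia(p\wedge x=u'). \]
If $u<u'$ and $p$ holds during at most one stay, this says that the stay takes
place, begins at time $u$ and ends at time $u'$.

\section{An Embedding of Spectra in Logarithmic Space}\label{embed}

The upper bounds use standard automata techniques. The \emph{code} of a run has
one letter for each state, giving its propositions and whether $x=y$. Between
two such letters it has one \emph{tick} for each unit by which the clock
advances.

\begin{Lemma}\label{buchi}
For each formula $\psi$ there is a B\"uchi automaton $\cB_\psi$ that accepts
the code of a run iff the run violates $\psi$. Its states can be stored, and
its transitions checked, in space polynomial in $|\psi|$.
\end{Lemma}
\begin{pf}
Let $\psi=\forall t_1\ldots t_r.\,\phi$ have largest constant $c$, and put
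$t_0=0$. For $0\leq j\leq r$ the automaton stores $\bot$ if $x<t_j$, and
$\min(x-t_j,c+1)$ otherwise. For $j\geq1$ it guesses whether this value is $0$
at the start, or at which tick it changes from $\bot$ to $0$. The acceptance
condition requires that no $\bot$ remains forever. The guesses then correspond
to the valuations of $t_1,\ldots,t_r$ in $\N$. The stored values and the
current letter determine all atomic formulas, and $\cB_\psi$ feeds these to the
usual automaton for $\neg\phi$~\cite{VW94}.
\end{pf}

\begin{Theorem}\label{upper}\
\begin{enumerate}
\item[(a)] Every spectrum is context-sensitive, and $n\in\Sp(K,\psi)$ is
decidable given $K$, $\psi$ and $n$.
\item[(b)] For fixed $n$, this problem is in PSPACE.
\item[(c)] For $n=1$ and fixed $\psi$, it is in polynomial time.
\item[(d)] If $K$ has a single increment, then $\Sp(K,\psi)$ is ultimately
periodic and can be computed.
\end{enumerate}
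\end{Theorem}
\begin{pf}
Let $M$ be the largest increment. By (\ref{window}), a state is determined up
to a translation of time by its location and the numbers of tokens at
$x,\ldots,x+M$. These data suffice to generate the code. We guess a reachable
accepting cycle in their product with $\cB_\psi$. For fixed $K$ and $\psi$ this
needs space $O(\log n)$, which proves (a). For (b) we store instead the $n$
distances of the tokens from $x$, and count ticks in binary.

For the other parts, summarize a set of finite paths by the matrix that records,
for each two states, whether one of the paths joins them and whether one does
so through an accepting state. These matrices form a finite monoid.

In a $1$-run, each discrete transition with increment $\delta$ is followed by a
delay of $\delta$ ticks. For fixed $\psi$ the matrix $T$ of one tick of
$\cB_\psi$ is fixed, and its powers are ultimately periodic. So
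$\{T^\delta:l\leq\delta\leq m\}$ is computable in polynomial time, and we
obtain a B\"uchi emptiness problem of polynomial size. This proves (c).

If $\delta$ is the only increment, an $n$-run is a sequence of rounds, each
consisting of $n$ discrete transitions and a delay of $\delta$ ticks. In the
product of $K$ and $\cB_\psi$ a round has the matrix $U^nV$, where $U$ and $V$
do not depend on $n$. Acceptance depends only on this matrix, and the sequence
$U^n$ is effectively ultimately periodic. This proves (d).
\end{pf}

\section{A Comparison of Blind Programs with Other Models}\label{compare}

We know of no earlier study of how the behavior of a TKS depends on its number
of timeouts. The closest results concern the following models.

\subsection{Blind Programs vs Timed Networks}

Abdulla and Jonsson~\cite{AJ03} proved that safety is decidable for networks of
arbitrarily many one-clock processes without urgency. Over dense time, two
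clocks per process make it undecidable~\cite{ADM04}. Andr\'e, Jacobs, Karra and
Sankur~\cite{AJKS25} obtained decidability in the presence of clock invariants
when processes communicate through location guards. On the other hand, it has
been known since Jones, Landweber and Lien~\cite{JLL77} that urgent transitions
can implement a test for zero. A general TKS has such a test, since taking a
delay edge reveals that no expired timeout is left. Undecidability for general
programs is therefore to be expected. Our contribution is that it persists when
this test is removed and the formula examines only one time window of fixed
length.

\subsection{Blind Programs vs Population Protocols}

Population protocols with a clock oracle~\cite{Asp17} or with reliable
broadcasts~\cite{BEJ19} compute exactly the predicates of nondeterministic
logarithmic space. Theorem~\ref{spectra} has the same outline as these results:
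an upper bound by counting, and a lower bound through bounded counter machines.
Their simulations use agents with states and some access to global information,
and a blind program has neither. Justifying many unchecked zero tests by one
final check is also a familiar device in lower bounds for Petri
nets~\cite{CLLLM21}. The mechanism used here, unique backward execution, is a
different one.

\subsection{Blind Programs vs Timed Automata}

Fearnley and Jurdzi\'nski~\cite{FJ15} proved that reachability is
PSPACE-complete for timed automata with two clocks and for bounded one-counter
automata. Bruy\`ere, P\'erez, Staquet and Vaandrager~\cite{BPSV23} proved the
same for automata with timers, using a number of named timers that grows with
the input. In these models the control reacts to guards or to the identity of
the expiring timer. Theorem~\ref{two} starts from the result of~\cite{FJ15} and
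shows that two anonymous timeouts, with one comparison at the end, are enough.

\subsection{Blind Programs vs List Scheduling}

The calendar $\zero_n\cdot w$ is the multiset of loads that Graham's list
scheduling~\cite{Gra66} produces from the job sequence $w$ on $n$ identical
machines. The update $C\mapsto C\cdot\lt\delta$ is also the recursion of Kiefer
and Wolfowitz~\cite{KW55} for a queue with $n$ servers when all customers
arrive together. A blind program thus describes list scheduling on a regular
set of inputs, and Theorems~\ref{two} and~\ref{balance} are stated in these
terms as well.

\section{Simulation of Counter Machines by Blind Programs}\label{sim}

In this section we fix $k\geq3$ and put $M=4k$. The programs that we construct
use only the increments $1$ and $M$.

\subsection{Backward Steps}

Call a calendar \emph{admissible} if its span is at most $M$. Increments
$\delta\leq M$ preserve admissibility. For admissible $D$ and $E$, we say that
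the \emph{backward step} $\lt\delta$ leads from $D$ to $E$ if $E$ is obtained
by replacing one token $u$ of $D$ by $u+\delta$, and $u+\delta=\max E$.

Replacing $\min C$ by $\min C+\delta$ is undone, after a change of sign, by
exactly such a step. Hence, for admissible $C,C'$ and a word $w$ with letters
at most $M$,
\begin{equation}\label{reverse}
C'=C\cdot w\quad\mbox{iff}\quad
\mbox{the backward steps $\rev(w)$ can lead from $-C'$ to $-C$},
\end{equation}
where $\rev(w)$ is the reversal of $w$. Both relations are invariant under
translation. We say that a word is \emph{possible} from $D$ if its letters can
be executed from $D$, from left to right, as backward steps.

\begin{Lemma}\label{steps}
Let $D$ be admissible.
\begin{enumerate}
\item[(a)] The backward step $\lt M$ is always possible, and it moves a least
token.
\item[(b)] A backward step $\lt\delta$ with $\delta<\spn(D)$ does not move a
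least token.
\item[(c)] If $\spn(D)=M$, the backward step $\lt1$ is possible iff $D$ has a
token at $\max D-1$, and it moves such a token to $\max D$.
\end{enumerate}
\end{Lemma}
\begin{pf}
Moving $u$ to $u+M$ gives an admissible calendar iff no token lies below $u$,
and in that case $u+M$ is the new maximum. This is (a). In any backward step
the moved token lands at $\max D$ or above, which gives (b). In (c) the minimum
is unchanged by (b), so the token lands at $\min D+M=\max D$ or below. It
therefore lands exactly at $\max D$. Conversely, such a move is a backward
step.
\end{pf}

\begin{Lemma}\label{gather}
From every admissible calendar, some sequence of backward steps $\lt1$ and
$\lt M$ leads to a balanced calendar.
\end{Lemma}
\begin{pf}
If the span is $M$, apply $\lt M$ to all least tokens. This makes the span
smaller than $M$ and preserves all residues modulo $M$. If the resulting
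calendar $D$ is not balanced, its least and greatest tokens have different
residues. Raise all its greatest tokens by steps $\lt1$, one level at a time,
until they are at $\min D+M$. This reduces the number of occupied residues, and
we repeat.
\end{pf}

\subsection{Rings and Crossings}

A \emph{ring} is an admissible calendar of even integers with at least two
tokens in each of the $2k$ even residue classes modulo $M$. The tokens
congruent to $2j$ form \emph{cell} $j$, where $j$ is taken modulo $2k$. The
span of a ring is $M-2$ or $M$. If it is $M-2$, each cell occupies a single
position. We then call the ring \emph{open at $j$}, where $j$ is the cell of
its least tokens. Its greatest tokens then form cell $j-1$.

Backward steps $\lt M$ preserve rings and the sizes of their cells. When
repeated, they make the ring open at each cell in turn. A blind program cannot
see when this happens, but the following word can be undone only at such a
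moment. For an integer $L\geq1$, put
\[ X=\lt1^L\,\lt M\,\lt1^L. \]

\begin{Lemma}\label{cross}
Let $D$ be a ring whose cells have sizes $s_0,\ldots,s_{2k-1}$.
\begin{enumerate}
\item[(a)] $X$ is possible from $D$ iff $D$ is open at some $j$ and
$s_{j-1}\geq L$. The result $E$ is then unique. Its tokens are even, $L$ tokens
have passed from cell $j-1$ to cell $j$, and the other cells have kept their
sizes.
\item[(b)] Suppose further that $E$ is a ring, and let $1\leq m<s_j+s_{j+1}$.
The ring obtained from $E$ by $\lt M^{m-1}$ is open iff $m=s_j$, and it is then
open at $j+1$.
\end{enumerate}
\end{Lemma}
\begin{pf}
(a) Suppose that $X$ is possible, and let $e=\max D$. If $\spn(D)=M$, the first
step needs a token at the odd position $e-1$, by Lemma~\ref{steps}(c). So $D$
is open at some $j$, and cell $j$ lies at $e+2-M$.

By Lemma~\ref{steps}(b), the first $L$ steps leave the tokens at $e+2-M$ in
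place. The step $\lt M$ moves one of them to $e+2$. Since $s_j\geq2$, another
stays behind, and the span is now exactly $M$. By Lemma~\ref{steps}(c), each of
the last $L$ steps moves a token from $e+1$ to $e+2$. Hence at least $L$ tokens
were at $e+1$ after the first $L$ steps. There was none in $D$. So each of the
first $L$ steps moved a token from $e$ to $e+1$.

This shows that $s_{j-1}\geq L$, and it determines $E$. Conversely, if $D$ is
open at $j$ and $s_{j-1}\geq L$, the moves just described are backward steps.

(b) Counting the step $\lt M$ inside $X$, the $m$ least tokens of $D$ have been
raised by $M$. If $m<s_j$, there are tokens at $e+2-M$ and at $e+2$. If
$s_j<m<s_j+s_{j+1}$, there are tokens at $e+4-M$ and at $e+4$. In both cases
the span is $M$. If $m=s_j$, the minimum is $e+4-M$ and the maximum is $e+2$.
\end{pf}

\subsection{Encoding of Counters}

Lemma~\ref{cross} detects a boundary between two cells, but does not tell which
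boundary it is. We therefore give every second cell a small size that
identifies it. Put $f_i=i+2$ for $0\leq i<k$, and choose integers $L$ and
$\rho_0,\ldots,\rho_{k-1}$ with
\begin{equation}\label{param} k+2\leq\rho_i<L. \end{equation}
Thus the $f_i$ are distinct, at least $2$, and smaller than every $\rho_j$.
Indices of counters are taken modulo $k$. A ring \emph{encodes} $v\in\N^k$ if,
for each $i$,
\[ \mbox{cell $2i$ has size $\rho_i+Lv_i$}\qquad\mbox{and}\qquad
   \mbox{cell $2i+1$ has size $f_i$}. \]
Let $\mathbf e_i$ be the $i$th unit vector. Define the regular languages
\begin{align*}
\Move_i&=\lt M^*\;X\,\lt M^{f_i-1}\,X,\\
\Skip_i&=\Move_i\;\lt M^{\rho_{i+1}-1}\,X\,\lt M^{f_{i+1}-1}\,X .
\end{align*}

\begin{Lemma}\label{gadget}
Let the ring $D$ encode $v$.
\begin{enumerate}
\item[(a)] Some word of $\Move_i$ is possible from $D$ iff $v_i\geq1$. Every
result is a ring that encodes $v-\mathbf e_i+\mathbf e_{i+1}$.
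\item[(b)] Some word of $\Skip_i$ is possible from $D$ iff $v_i\geq1$ and
$v_{i+1}=0$. Every result is a ring that encodes
$v-\mathbf e_i+\mathbf e_{i+2}$.
\end{enumerate}
\end{Lemma}
\begin{pf}
(a) The initial steps $\lt M$ preserve the encoding. The first $X$ takes $L$
tokens from one cell. By (\ref{param}) this is a cell $2h$ with $v_h\geq1$. It
keeps at least $\rho_h$ tokens, so the result is a ring.

The second $X$ needs an open ring. Apply Lemma~\ref{cross}(b) with $j=2h+1$ and
$m=f_i$, which is allowed because $f_i<\rho_{h+1}$. It gives $f_i=f_h$, so
$h=i$, and the ring is open at $2i+2$. The second $X$ then moves $L$ tokens
from cell $2i+1$ to cell $2i+2$, as required. Conversely, if $v_i\geq1$, we use
the initial steps to open the ring at $2i+1$, and these moves are possible.

(b) Continue from the second $X$. Before it, cell $2i+2$ had size
$\rho_{i+1}+Lv_{i+1}$. By Lemma~\ref{cross}(b) with $m=\rho_{i+1}$, the ring is
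open after $\lt M^{\rho_{i+1}-1}$ iff $v_{i+1}=0$. In that case the third $X$
is possible and moves $L$ tokens from cell $2i+2$ to cell $2i+3$. By the same
lemma with $m=f_{i+1}$, the fourth $X$ is possible and moves $L$ tokens on to
cell $2i+4$.
\end{pf}

\subsection{Counter Machines}

A \emph{$k$-counter machine} $\cA$ is here a nondeterministic finite automaton
acting on $v\in\N^k$. Each of its edges either transfers one unit from a
nonzero counter $i$ to a counter $j\neq i$, or tests that a counter $i$ is
zero. The machine \emph{accepts} $N\geq1$ if it can reach a final state from
its initial state with $v=(N,0,\ldots,0)$.

Put $\Send_{i,j}=\Move_i\Move_{i+1}\cdots\Move_{j-1}$, and let $\Send_{i,i}$
consist of the empty word. In $\cA$, replace each transfer from $i$ to $j$ by
$\Send_{i,j}$, and each zero test of $i$ by
\[ \bigcup_{j\neq i}\Send_{j,i-1}\;\Skip_{i-1}\;\Send_{i+1,j}. \]
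The latter words borrow a unit from some counter $j$, carry it past counter
$i$, and return it. By Lemma~\ref{gadget}, if $v$ is not the zero vector, one
of them is possible iff $v_i=0$, and every result again encodes $v$. Let $R$ be
the regular language obtained from the paths of $\cA$ that lead from the
initial state to a final state. Put
\[ \cL(\cA)=\{\lt1,\lt M\}^*\;\rev(R)\;\lt M. \]
If $\cA$ never tests counter $0$, this language does not depend on $\rho_0$.

\begin{Lemma}\label{simul}
Let $C$ be a calendar of $n$ tokens such that some translate of $-C$ is a ring
encoding $(N,0,\ldots,0)$, where $N\geq1$. Then $\cA$ accepts $N$ iff
$\zero_n\cdot w$ is a translate of $C$ for some $w\in\cL(\cA)$.
\end{Lemma}
\begin{pf}
Let $D$ be that ring. If such a $w$ exists, then $\rev(w)$ is possible from $D$
by (\ref{reverse}). This word begins with $\lt M$, which preserves the
encoding, and continues with a word of $R$. By Lemma~\ref{gadget} and
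induction, the corresponding path of $\cA$ can be executed from
$(N,0,\ldots,0)$.

Conversely, an accepting computation gives a word of $\lt M R$ that is possible
from $D$. Extend it by Lemma~\ref{gather} until the calendar is balanced, and
apply (\ref{reverse}).
\end{pf}

\subsection{The Characterization of Spectra}

It remains to make the formula recognize the calendar $C$ of
Lemma~\ref{simul}. For $1\leq i<2k$, let $a_i$ be the size of cell $2k-i$ in a
ring that encodes $(N,0,\ldots,0)$. It does not depend on $N$.

The blind program $K(\cA)$ has special locations $P_0,\ldots,P_{2k}$, none of
which lies on a cycle of discrete edges. The proposition $p_i$ holds only in
$P_i$. The program reads
\begin{itemize}
\item a word of $\cL(\cA)$ to reach $P_0$,
\item the word $\lt M^{a_i}$ from $P_{i-1}$ to $P_i$, for $1\leq i<2k$,
\item a word $\lt M^{\rho_0+LN}$ with $N\geq1$ from $P_{2k-1}$ to $P_{2k}$, and
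\item the letter $\lt M$ forever afterwards.
\end{itemize}
The formula is
\[ \pi_k\;=\;\forall t.\;\neg\bigwedge_{i=0}^{2k}\jump(p_i,\,t+2i,\,t+2i+2). \]

\begin{Lemma}\label{program}
Let $a=\sum_i(f_i+\rho_i)$. Then
$\Sp(K(\cA),\pi_k)=\{a+LN:\cA\mbox{ accepts }N\}$.
\end{Lemma}
\begin{pf}
For $N\geq1$ put $a_{2k}=\rho_0+LN$, and let $C_{t,N}$ have $a_i$ tokens at
$t+2i$ for $1\leq i\leq2k$. It has $a+LN$ tokens, and $t+M-C_{t,N}$ is a ring
that encodes $(N,0,\ldots,0)$.

Suppose that an $n$-run violates $\pi_k$ with the value $t$. Then each $P_i$ is
entered at time $t+2i$ and left at time $t+2i+2$. So, for some $N\geq1$, the
discrete transitions between $P_0$ and $P_{2k}$ are $a_i$ transitions at time
$t+2i$, for $1\leq i\leq 2k$. Let $C$ be the calendar in $P_0$. By
(\ref{window}) its tokens are at most $t+M$, so all of them are served by these
transitions. The timeouts set by these transitions exceed $t+M$, so no other
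token is served. Hence $C=C_{t,N}$ and $n=a+LN$. By Lemma~\ref{simul}, $\cA$
accepts $N$.

Conversely, let $\cA$ accept $N$ and let $n=a+LN$. By Lemma~\ref{simul},
$\zero_n\cdot w=C_{t,N}$ for some $t$ and some $w\in\cL(\cA)$. The last letter
of $w$ is $\lt M$, so by (\ref{window}) the location $P_0$ is entered at time
$\max C_{t,N}-M=t$. The next $n$ letters $\lt M$ serve the tokens of $C_{t,N}$
in increasing order, and the following expiry is at time $t+M+2$. This run
violates $\pi_k$.
\end{pf}

We need the simulation of space-bounded Turing machines by bounded counters,
which goes back to Minsky~\cite{Min67} and to Fischer, Meyer and
Rosenberg~\cite{FMR68}. We recall the argument because the order of the
quantifiers matters.

\begin{Fact}\label{fmr}
For every context-sensitive set $Z$ there is a $k\geq3$ with the following
property. For all $a\geq0$ and $L\geq1$, there are an $N_0$ and a $k$-counter
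machine that accepts exactly the $N\geq N_0$ with $a+LN\in Z$.
\end{Fact}

By tape compression, $Z$ is recognized by a nondeterministic one-tape machine
that receives its input $n$ packed two bits to a cell and uses
$\frac12\log_2n+O(1)$ cells. Split the tape into a fixed number of tracks of
bits. Each track is a pair of stacks, and for $n=a+LN$ each stack is a number
of size $O(\sqrt N)$. Pushing and popping are done by doubling and halving
through an auxiliary counter.

The counter machine first checks that $N\geq N_0$ by moving $N_0$ units out of
counter $0$ and back. It then sets aside $\lfloor N/2\rfloor$ units, remembers
the parity of $N$, and extracts the remaining bits of $N$ by halving. Its
finite control converts these bits, lowest first, into those of $a+LN$ and
writes them on the simulated tape. For large $N_0$, the other half of the units
suffices for all the stacks. Only the finite control and $N_0$ depend on $a$
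and $L$.

\begin{Theorem}\label{spectra}
For a set $Z$ of positive integers, the following are equivalent.
\begin{enumerate}
\item[(a)] $Z$ is context-sensitive.
\item[(b)] $Z=\Sp(K,\psi)$ for some program $K$ and TLTL formula $\psi$.
\item[(c)] $Z=\Sp(K,\psi)$ for a blind program $K$ with at most two distinct
increments, and a formula $\psi$ with one static variable, no occurrence of
$y$, and no temporal operator other than $\dia$.
\end{enumerate}
\end{Theorem}
\begin{pf}
Clearly (c) implies (b), and (b) implies (a) by Theorem~\ref{upper}. Assume
(a), take $k$ from Fact~\ref{fmr}, and put $L=2k+6$. Under (\ref{param}), the
sum $a=\sum_i(f_i+\rho_i)$ takes $k(k+3)+1\geq L$ consecutive values. For each
residue modulo $L$, choose the $\rho_i$ so that $a$ has this residue, take the
machine $\cA$ that Fact~\ref{fmr} gives for $a$ and $L$, and form $K(\cA)$. By
Lemma~\ref{program}, the spectrum of $\pi_k$ and the disjoint union of these
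programs is $Z$ with finitely many elements removed.

For each missing element $n_0$, add a component that reads $\lt M$ forever and
satisfies a new proposition $q$ only in the location reached after $n_0$
letters. In an $n$-run this location is entered at time
$M\lfloor(n_0-1)/n\rfloor$ and left at time $M\lfloor n_0/n\rfloor$. So
$\jump(q,0,M)$ holds iff $n=n_0$. Adding the conjunct $\neg\jump(q,0,M)$ under
the quantifier of $\pi_k$ gives (c).
\end{pf}

\section{Model Checking with Two Timeouts}\label{mc}

With two timeouts, a calendar is determined up to translation by its span $d$,
and the letter $\lt\delta$ acts as $d\mapsto|d-\delta|$. In this section all
words are executed forward.

\subsection{Folding and Saturation}

The word $\lt f\lt f$ fixes every $d\in[0,f]$ and sends $d\in[f,2f]$ to $2f-d$.
One such fold cannot replace a guard, since a value that crosses $f$ is
reflected, and a later reflection may repair it. A logarithmic number of folds,
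however, sends all values beyond a bound to one point.

\begin{Lemma}\label{cap}
Let $c>0$ be even, and let $h\geq0$ be least with $2^{h+1}\geq c$. The word
\[ W=\lt{c+2^h}^2\,\lt{c+2^{h-1}}^2\cdots\lt{c+2^0}^2 \]
sends every even $d\in[0,2c]$ to $\min(d,c)$.
\end{Lemma}
\begin{pf}
Every fold in $W$ fixes $[0,c]$ pointwise and preserves parity. The fold at
$c+2^j$ maps $[c,c+2^{j+1}]$ into $[c,c+2^j]$. So an even $d\in[c,2c]$ ends at
an even point of $[c,c+1]$, which is $c$.
\end{pf}

\subsection{Complexity of Model Checking}

\begin{Fact}[Fearnley and Jurdzi\'nski~\cite{FJ15}]\label{fj}
The following problem is PSPACE-complete. Given $b$ in binary, a finite
directed graph with integer weights in $[-b,b]$, and vertices $q_0$ and $q_1$,
decide whether there is a path from $q_0$ to $q_1$ of total weight $0$ all of
whose prefixes have weight in $[0,b]$.
\end{Fact}

The guards and the target value allowed in~\cite{FJ15} are removed by adding
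and subtracting constants. Let
\[ \theta\;=\;\forall t.\;\neg\bigl(\dia(p\wedge x=t)\wedge\dia(q\wedge x=t)\bigr), \]
which says that $p$ and $q$ never occur at the same clock value.

\begin{Theorem}\label{two}
With increments written in binary, the following problems are PSPACE-complete.
\begin{enumerate}
\item[(a)] Given a nondeterministic finite automaton, decide whether it accepts
a word $w$ such that $\zero_2\cdot w$ is balanced.
\item[(b)] Given a blind program, decide whether all its $2$-runs satisfy
$\theta$.
\end{enumerate}
\end{Theorem}
\begin{pf}
For the upper bound in (a), guess $w$ while storing $d$. For (b), use
Theorem~\ref{upper}(b).

Take an instance of Fact~\ref{fj}. Put $c=4b+4$ and let $W$ be as in
Lemma~\ref{cap}. Represent $v\in[0,b]$ by $d=4v+2$, and call the multiples of
$4$ in $[0,c]$ \emph{errors}. For $0\leq a\leq b$, the word
\[ A_a=\lt c\,\lt{c+4a}\,W \]
sends every even $d\in[0,c]$ first to $c-d$, then to $d+4a$, and finally to
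$\min(d+4a,c)$. So it turns $v$ into $v+a$ if $v+a\leq b$, and into an error
otherwise. It sends errors to errors.

The letter $\lt c$ turns $v$ into $b-v$ and also preserves errors. Hence, for
$1\leq a\leq b$, the word $A_{-a}=\lt c\,A_a\,\lt c$ turns $v$ into $v-a$ if
$v\geq a$, and into an error otherwise. It too sends errors to errors.

Replace each edge of weight $a$ by the word $A_a$. Read $\lt2$ before $q_0$,
and read $\lt2$ from $q_1$ to a new final state. This automaton is constructed
in polynomial time. The first letter produces $d=2$, which represents $0$. The
last letter produces $d=0$ iff it is applied to $d=2$. This proves (a).

For (b), label the final state with $p$, and let $\lt1\lt1$ lead from it to a
location labeled $q$ with a loop $\lt1$. Suppose that the final state is left
at time $T$. Then the location labeled $q$ is entered at time $T$ if the
calendar was balanced, and at time $T+1$ otherwise. So $\theta$ fails exactly
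in the first case.
\end{pf}

\section{Undecidability for an Unknown Number of Timeouts}\label{undecide}

\subsection{2-counter Machines}

It is $\Sigma^0_1$-complete whether a deterministic machine with two unbounded
counters halts when both start at zero~\cite{Min67}. Given such a machine, add
a counter $0$ that supplies the unit for each increment and receives the unit
from each decrement. The result is a $3$-counter machine $\cA$ in the sense of
Section~\ref{sim}, and it never tests counter $0$. If the given machine halts,
$\cA$ accepts all sufficiently large $N$. Otherwise it accepts none. In the
reductions below we take
\[ k=3,\quad M=12,\quad L=30,\quad (f_0,f_1,f_2)=(2,3,4),\quad
   \rho_1=7,\quad\rho_2=8. \]

\begin{Theorem}\label{undec}
It is $\Pi^0_1$-complete whether a blind program with the increments $1$ and
$12$ satisfies the fixed formula $\pi_3$ for every number of timeouts.
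\end{Theorem}
\begin{pf}
Membership follows from Theorem~\ref{upper}(a). For hardness take $\rho_0=5$.
By Lemma~\ref{program}, the spectrum of $K(\cA)$ and $\pi_3$ is empty iff the
given machine does not halt.
\end{pf}

By Theorem~\ref{upper}(d), the number of distinct increments cannot be reduced.

\subsection{Perfect Balance and Bounded Response}

The formula $\pi_3$ describes the final calendar in detail. We now replace it
by the single requirement that all timeouts coincide. Call a word
\emph{closing} if it has the form
\[ z=\lt{24}^j\,\lt{22}^4\,\lt{20}^8\,\lt{18}^3\,\lt{16}^7\,\lt{14}^2,
   \qquad j\geq0. \]
Exactly $24$ of its letters differ from $\lt{24}$. For $n>24$, let $F_n$ be the
calendar with $n-24,\,4,\,8,\,3,\,7,\,2$ tokens at $0,2,4,6,8,10$,
respectively.

\begin{Lemma}\label{closing}
Let $C$ have $n$ tokens and span at most $12$, and let $z$ be closing. If
$C\cdot z$ is balanced, then $n$ divides $|z|$. If $n>24$ and $n$ divides
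$|z|$, then $C\cdot z$ is balanced iff $C$ is a translate of $F_n$.
\end{Lemma}
\begin{pf}
Cut $z$ into rounds of $n$ letters, of which the last may be incomplete.
Suppose that a round $\lt{\delta_1}\lt{\delta_2}\cdots$ starts with tokens
$c_1\leq\cdots\leq c_n$ of span at most $12$. All letters exceed $12$, so
$\delta_i$ is added to $c_i$. If the round is incomplete, the result contains
$c_n$ and $c_1+\delta_1>c_n$, and is not balanced. If it is complete, then for
$i<i'$,
\[ (c_{i'}+\delta_{i'})-(c_i+\delta_i)
   =(c_{i'}-c_i)-(\delta_i-\delta_{i'})\in[-10,12], \]
because the letters of $z$ do not increase. So the span is again at most $12$.
The first claim follows by induction.

Under the hypotheses of the second claim, all rounds but the last consist of
letters $\lt{24}$ and only translate $C$. The last round gives a balanced
calendar iff $c_i+\delta_i$ does not depend on $i$, that is, iff $C$ is a
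translate of $F_n$.
\end{pf}

Let $\beta$ be the bounded response property
\[ \forall t.\;\Box\bigl(p\wedge x=t\Rightarrow\dia(q\wedge x\leq t+23)\bigr). \]
We exclude $n=1$ below, since a single machine is always balanced.

\begin{Theorem}\label{balance}\
\begin{enumerate}
\item[(a)] Given a finite automaton over the job lengths $1,\ldots,24$, it is
$\Sigma^0_1$-complete whether it accepts a word $w$ such that $\zero_n\cdot w$
is balanced for some $n\geq2$.
\item[(b)] It is $\Pi^0_1$-complete whether a blind program with increments at
most $24$ satisfies $\beta$ for all $n\geq2$.
\end{enumerate}
\end{Theorem}
\begin{pf}
Membership is clear in (a), and follows from Theorem~\ref{upper}(a) in (b).

(a) Recall that $\cL(\cA)$ does not depend on $\rho_0$. Consider the regular
language
\[ \cH=\{wz : w\in\cL(\cA),\ z\mbox{ closing},\ |z|\equiv1\!\!\pmod{54!}\}. \]
Let $n\geq2$ be coprime to $54!$. Then $n>54$, and we may write
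$n-24=\rho_0+30N$ with $0\leq\rho_0<30$ and $N\geq1$. Each of
$24,25,26,27,28$ has a common factor with $30$, and $n$ has none. Hence
$\rho_0\geq5$, so (\ref{param}) holds. The cells $0,\ldots,5$ of $-F_n$ have
sizes $n-24,\,2,\,7,\,3,\,8,\,4$. Thus $-F_n$ is a ring that encodes $(N,0,0)$.

Suppose that $wz\in\cH$ and that $\zero_n\cdot wz$ is balanced, where $n\geq2$.
The calendar $\zero_n\cdot w$ has span at most $12$. By Lemma~\ref{closing},
$n$ divides $|z|$, so $n$ is coprime to $54!$. By the same lemma,
$\zero_n\cdot w$ is a translate of $F_n$. Lemma~\ref{simul} shows that $\cA$
accepts $N$, so the given machine halts.

Conversely, suppose that it halts. Take $n\equiv1\pmod{54!}$ so large that
$\cA$ accepts the corresponding $N$. Take $w$ from Lemma~\ref{simul} and the
closing word $z$ of length $n$. Then $wz\in\cH$, and $\zero_n\cdot wz$ is
balanced.

(b) Let the program read a word of $\cH\,\lt{24}^+$ and arrive at the only
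location labeled $p$. From there one more letter leads to the only location
labeled $q$, which has a loop. The latter is entered when the former is left.
So $\beta$ fails iff the stay at $p$ lasts at least $24$ units. On entering it
at time $x$, the calendar lies in $[x,x+24]$ and contains $x+24$. Hence $\beta$
fails iff this calendar is balanced.

It remains to show, for $u\in\cH$, that $\zero_n\cdot u\,\lt{24}^j$ is balanced
for some $j\geq1$ iff $\zero_n\cdot u$ is balanced. In one direction take
$j=n$. In the other, all tokens of $\zero_n\cdot u$ are congruent modulo $24$.
The last letter of $u$ is $\lt{14}$. If it is read at time $x$, these tokens
lie in $[x,x+24]$ and include $x+14$. So all of them equal $x+14$.
\end{pf}

\subsection{The Initial Timeouts}\label{skew}

Theorems~\ref{undec} and~\ref{balance}(b) remain true if runs may start with
any timeouts in $[0,12]$. Indeed, the derivation of a halting computation from
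a violating run used the initial calendar only through (\ref{window}) and
admissibility, and $\zero_n$ is still allowed. Some restriction on the initial
timeouts is necessary, however. Without one, a fresh timeout can expire at any
moment, and the usual argument for well-structured systems~\cite{FS01} applies.

\begin{Theorem}\label{free}
Suppose that runs may start with arbitrary timeouts in $\N$. Then, for each of
the formulas $\pi_k$ and $\beta$, it is decidable whether a blind program
satisfies it for all $n$. The answer is the same for all $n\geq1$ as for all
$n\geq2$.
\end{Theorem}
\begin{pf}
Remove the locations from which no infinite path of discrete edges starts.
Describe a run by the word that lists its discrete edges, with one tick for
each unit of time. This word shows when each location is entered and left. A
violation of $\pi_k$ is witnessed once the required stays have ended. A
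violation of $\beta$ is witnessed once $24$ ticks have followed a state with
$p$ and no state with $q$ has answered it. So we can compute a regular set $V$
of finite words, whose edges form paths from initial locations, such that a run
violates the formula iff its word has a prefix in $V$.

A word of $V$ is a prefix of the word of some run iff the following holds for
each time $t$ that is followed by a tick: the number of edges taken at time $t$
is at least the number of earlier edges that set a timeout for $t$. Any surplus
is supplied by initial timeouts equal to $t$. Further timeouts can be placed
beyond the end of the word, so we may always assume $n\geq2$.

Let $M$ be the largest increment. The condition is checked by counters
$c_0,\ldots,c_M$, initially zero. An edge with increment $\delta$ replaces
$c_0$ by $\max(c_0-1,0)$ and increases $c_\delta$ by one. A tick requires
$c_0=0$ and replaces the vector by $(c_1,\ldots,c_M,0)$. A componentwise smaller
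vector permits every word that a larger one permits.

Unfold the product of these counters with an automaton for $V$ into a tree. Cut
a branch when it repeats an automaton state with a vector at least as large as
at an earlier occurrence of that state. A shortest witness is never cut, and
the tree is finite by the lemmas of Dickson and K\"onig.
\end{pf}

\section{Discussion}\label{discussion}

For synchronously started programs, observing the passage of time adds no new
spectra. The order in which timeouts expire already carries out an arbitrary
space-bounded computation, and one window of the run is enough to certify it.
In particular, by Theorem~\ref{undec} there is no computable bound on the
number of timeouts that must be checked, even for blind programs with two
increments.

Several questions remain. We do not know for which pairs of increments the
problem for blind programs and formulas like $\pi_k$ is decidable. The pair
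$\{1,2\}$ leaves no room for our rings. Theorem~\ref{balance}(a) uses eight
distinct job lengths, and we do not know whether two suffice. Finally,
Lemma~\ref{cross} depends on exact increments. It would be interesting to know
whether decidability returns over dense time when every increment may be chosen
from an interval of positive length.

\end{document}
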